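\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ETU}{\Psi_{\mathrm{ETU}}}

\title{A short proof of the regret bound for generalized test utilities\\ in extreme multi-label classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In extreme multi-label classification, performance on rare labels can be measured by macro-averaged utilities with a budget of $k$ predictions per instance. Their expected value on a test set is hard to maximize, so one maximizes the utility of estimated confusion matrices instead. Schultheis et al.\ (2023) bounded the regret of this rule by a term for label noise plus a term for estimation error, and analyzed the two separately. In this paper, we give a simpler proof in which both terms come from one estimate. A single application of the Cauchy--Schwarz inequality bounds the effect of any perturbation of the label probabilities by the length of an average of $n$ vectors. Pythagoras' theorem then gives the first term, and the triangle inequality gives the second. The proof recovers the original constants, and we show that they can be attained.
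\end{abstract}

\section{Introduction}

Extreme multi-label classification (XMLC) asks for a few relevant labels out of a very large collection, most of which are rare. Macro-averages budgeted at $k$ reward correct predictions of such labels, but they do not decompose over instances. In the \emph{expected test utility} (ETU) framework~\cite{lewis,ye,dembczynski}, one therefore chooses the predictions for a whole test set jointly. The ETU objective averages over all labelings of this set and depends on unknown probabilities. A practical remedy is to move the expectation inside the utility and to plug in probability estimates.

The main theorem of Schultheis et al.~\cite[Theorem~5.3]{source} bounds the regret of this rule for $p$-Lipschitz utilities, a class introduced for binary classification by Dembczy\'nski et al.~\cite{dembczynski}. Its proof goes through three auxiliary results. The first controls the noise in the labels, the second controls the error of the estimates, and the third combines them into a label-wise regret bound. Two further inequalities convert that bound into the stated one. Later work considers population utilities~\cite{macro,mohri} and online prediction~\cite{online,online2}. We are not aware of a simpler proof of the bound than the original one.

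In this paper, we regard the true labels and their estimated probabilities as two perturbations of the same matrix, one random and one deterministic. A single lemma handles an arbitrary perturbation, so misspecification needs no analysis of its own. The lemma replaces the two statistics that can change for each label by whichever changes more. This leaves one random vector, whose length is immediate to bound in both cases. Table~\ref{tab:comparison} compares the two arguments. The complete proof is in Appendices~\ref{app:stability} and~\ref{app:regret}, and it uses no result of~\cite{source}.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the regret bound.}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
 & Schultheis et al.~\cite{source} & This paper\\
\midrule
Auxiliary results & Theorem 5.2, Lemmas C.3 and C.4 & Lemma~\ref{lem:stability}\\
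Lipschitz arguments & one for noise, one for estimation & one\\
Deviations to bound & four scalars for each label & two vectors\\
Passing to norms & Jensen, Cauchy--Schwarz, AM--QM & one Cauchy--Schwarz\\
Use of optimality & comparison of maximizers & the same\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are inherited. Expanding the utility around the expected confusion matrix, controlling the noise by second moments, and the standard final comparison of maximizers all appear in~\cite{source}, which builds on~\cite{dembczynski}. Vector norms are used to control estimation error in~\cite{online}, under a global Euclidean Lipschitz condition. Comparing true and modeled labels through weighted sums of residuals is familiar from loss outcome indistinguishability~\cite{gopalan}. Our contribution is the reduction of both errors to one vector estimate, with no loss in the constants.

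\section{Setup and notation}

We fix $n$ test instances and $m$ labels, and condition on the instances throughout. The label vectors $y_1,\dots,y_n\in\{0,1\}^m$ are independent, with means $\eta_i=\E y_i$. The labels of a single instance may depend on each other arbitrarily. We are given fixed estimates $\hat\eta_i\in[0,1]^m$. Let $Y$, $H$, and $\hat H$ be the $n\times m$ matrices with rows $y_i$, $\eta_i$, and $\hat\eta_i$. A \emph{prediction} is a matrix $Z\in\{0,1\}^{n\times m}$ with $k$ ones in each row.

For any $U\in[0,1]^{n\times m}$, define the rates of true positives, predicted positives, and positives of label $j$, and the resulting \emph{task utility}:
\begin{equation}
t_j=\frac1n\sum_{i=1}^n z_{ij}u_{ij},\quad
q_j=\frac1n\sum_{i=1}^n z_{ij},\quad
p_j=\frac1n\sum_{i=1}^n u_{ij},\qquad
\Psi(U,Z)=\sum_{j=1}^m\psi^j(t_j,q_j,p_j).
\label{eq:utility}
\end{equation}
Each $\psi^j$ is a real function on the \emph{feasible} triples, those with $p,q\in[0,1]$ and $0\le t\le\min(p,q)$. The triples in~\eqref{eq:utility} are always feasible.

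The ETU objective is $\ETU(Z)=\E\Psi(Y,Z)$. Since $t_j$ and $p_j$ are linear in $U$, replacing them by their expectations gives $\Psi(H,Z)$. This is the \emph{semi-empirical} objective of~\cite{source}, and its plug-in version is $\Psi(\hat H,Z)$. The optimal prediction and the plug-in prediction are any
\[
Z^\star\in\arg\max_Z\ETU(Z),\qquad Z^\dagger\in\arg\max_Z\Psi(\hat H,Z).
\]

Finally, $\odot$ denotes the coordinate-wise product. For random vectors in $\mathbb R^m$ we use the inner product $\E\sum_j\xi_j\xi'_j$ and its norm $\|\xi\|=(\E\|\xi\|_2^2)^{1/2}$. For a nonrandom vector, this is the Euclidean norm $\|\xi\|_2$.

\section{Regret bounds}

The only property required of the utility is the following.

\begin{definition}[$p$-Lipschitz~\cite{dembczynski,source}]
\label{def:lipschitz}
A function $\psi$ is \emph{$p$-Lipschitz} if there are nonnegative $L_t(p),L_q(p),L_p(p)$ such that, for all feasible $(t,q,p)$ and $(t',q',p')$ with $0<p<1$,
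\begin{equation}
|\psi(t,q,p)-\psi(t',q',p')|\le L_t(p)|t-t'|+L_q(p)|q-q'|+L_p(p)|p-p'|.
\label{eq:lipschitz}
\end{equation}
\end{definition}

We allow $p'\in\{0,1\}$. The definition printed in~\cite{source} omits these endpoints, but the proof there applies~\eqref{eq:lipschitz} to realized label frequencies, which can equal $0$ or $1$. The theorem is false without them (Appendix~\ref{app:endpoints}), so we assume what that proof assumes.

From now on, each $\psi^j$ is $p$-Lipschitz. As in~\cite{source}, its constants are taken at the expected frequency $\tilde p_j=\frac1n\sum_i\eta_{ij}$, which must lie in $(0,1)$ for them to be defined. We write\footnote{One occurrence of $\tilde p_j$ in the definition of $B$ in~\cite{source} is printed without its tilde.}
\[
w_j=L_t^j(\tilde p_j)+L_p^j(\tilde p_j),\qquad B=\|w\|_2/\sqrt m.
\]
The next lemma assumes neither that the perturbation is centered nor that its rows are independent.

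\begin{lemma}[Stability]
\label{lem:stability}
Let $U\in[0,1]^{n\times m}$ be a random matrix with finitely many values, and fix $Z\in\{0,1\}^{n\times m}$. There are nonrandom vectors $a_1,\dots,a_n\in\{0,1\}^m$ such that
\[
\E|\Psi(U,Z)-\Psi(H,Z)|\le\|w\|_2\,\|\xi\|,
\qquad\text{where}\quad
\xi=\frac1n\sum_{i=1}^n a_i\odot(u_i-\eta_i).
\]
\end{lemma}

For $U=Y$ the summands of $\xi$ are orthogonal, while for $U=\hat H$ they may all point the same way. This accounts for the two error terms, which we denote by $\sigma$ and $\delta$:
\[
\sigma^2=\frac1{n^2}\sum_{i,j}\eta_{ij}(1-\eta_{ij})\le\frac m{4n},
\qquad
\delta=\frac1n\sum_{i=1}^n\|\eta_i-\hat\eta_i\|_2.
\]

\begin{theorem}[Regret of the plug-in prediction]
\label{thm:regret}
Under the assumptions above,
\[
\ETU(Z^\star)-\ETU(Z^\dagger)
\le 2\|w\|_2(\sigma+\delta)
\le\frac m{\sqrt n}B+2\frac{\sqrt m}nB\sum_{i=1}^n\|\eta_i-\hat\eta_i\|_2.
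\]
\end{theorem}

The right-hand side is exactly the bound of~\cite[Theorem~5.3]{source}. Both inequalities can hold with equality (Appendix~\ref{app:tight}). The lemma also yields the approximation theorem of~\cite{source} and a regret bound for maximizing the exact ETU objective under the estimated probabilities (Appendix~\ref{app:further}).

\section{Discussion}

Keeping the larger deviation for each label is what preserves the constant. Bounding the vectors $(t_j)_j$ and $(p_j)_j$ separately would give $\|L_t\|_2+\|L_p\|_2$ in place of $\|w\|_2=\|L_t+L_p\|_2$, which can be larger by a factor of $\sqrt2$.

The middle bound in Theorem~\ref{thm:regret} adapts to sparse labels. If $s=\sum_j\tilde p_j$ is the average expected number of relevant labels per instance, then $\sigma^2\le s/n$. In XMLC, $s$ is typically far below $m/4$. For example, macro-recall with all $\tilde p_j=p$ has $w_j=2/(mp)$. Its noise term is then at most $4/\sqrt{np}$, compared with $mB/\sqrt n=2/(p\sqrt n)$. The original proof could also be refined in this way by keeping track of the variances.

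Finally, the proof never uses the budget, so it applies to any nonempty set of binary prediction matrices. If an algorithm such as block coordinate ascent maximizes $\Psi(\hat H,\cdot)$ only up to an additive error, that error is added to the bound.

\appendix

\section{Detailed regret analysis}

In this section, we prove Lemma~\ref{lem:stability} and Theorem~\ref{thm:regret}, and then record two further consequences of the lemma.

\subsection{Stability under an arbitrary perturbation}
\label{app:stability}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Passing from $H$ to $U$ leaves $q_j$ unchanged, and changes $t_j$ and $p_j$ by
\[
\frac1n\sum_i z_{ij}\,(u_{ij}-\eta_{ij})
\qquad\text{and}\qquad
\frac1n\sum_i 1\cdot(u_{ij}-\eta_{ij}).
\]
Let $\xi_j$ be whichever of these has the larger expected absolute value. Let $a_{ij}$ be its coefficients, either $z_{ij}$ or $1$, which are not random. Then~\eqref{eq:lipschitz} at $p=\tilde p_j$ and the Cauchy--Schwarz inequality for the inner product $\E\sum_j$ give
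\[
\E|\Psi(U,Z)-\Psi(H,Z)|\le\E\sum_j w_j|\xi_j|\le\|w\|_2\,\|\xi\|.\qedhere
\]
\end{proof}

\subsection{Regret under model misspecification}
\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix $Z$ and apply the lemma to $U=Y$ and to $U=\hat H$. Multiplying by $a_i$ cannot increase a norm. For $U=Y$, the summands of $\xi$ are independent and centered, hence orthogonal, and Pythagoras' theorem gives
\[
\|\xi\|^2\le\frac1{n^2}\sum_i\|y_i-\eta_i\|^2=\sigma^2.
\]
For $U=\hat H$, the triangle inequality gives $\|\xi\|\le\delta$. Comparing both with $\Psi(H,Z)$, we see that $\ETU(Z)$ and $\Psi(\hat H,Z)$ differ by at most $\varepsilon=\|w\|_2(\sigma+\delta)$ for every $Z$. Hence
\[
\ETU(Z^\star)\le\Psi(\hat H,Z^\star)+\varepsilon\le\Psi(\hat H,Z^\dagger)+\varepsilon\le\ETU(Z^\dagger)+2\varepsilon.
\]
Substituting $\|w\|_2=\sqrt m\,B$ and $\sigma\le\sqrt m/(2\sqrt n)$ gives the second inequality.
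\end{proof}

\subsection{Approximation error and non-approximated ETU}
\label{app:further}

The first consequence is~\cite[Theorem~5.2]{source}.

\begin{corollary}
For every $Z$, we have $|\ETU(Z)-\Psi(H,Z)|\le\frac1{2\sqrt n}\sum_j w_j$.
\end{corollary}

\begin{proof}
Apply the lemma with $U=Y$ to each label alone. With one label, orthogonality gives $\|\xi\|^2\le1/(4n)$. Now sum over the labels.
\end{proof}

For the second, let $\hat Y$ be a random binary matrix with independent rows and mean $\hat H$, and put $\hat\sigma^2=n^{-2}\sum_{i,j}\hat\eta_{ij}(1-\hat\eta_{ij})$.

\begin{corollary}
If $Z^\ddagger$ maximizes $\E\Psi(\hat Y,Z)$, then
\[
\ETU(Z^\star)-\ETU(Z^\ddagger)\le2\|w\|_2\Bigl(\sigma+\sqrt{\hat\sigma^2+\delta^2}\Bigr).
\]
\end{corollary}

\begin{proof}
For $U=\hat Y$, the vector $\xi$ is the sum of its mean, of norm at most $\delta$, and its centered part, of norm at most $\hat\sigma$. These are orthogonal, so $\|\xi\|^2\le\hat\sigma^2+\delta^2$. Conclude as in Appendix~\ref{app:regret}, with $\E\Psi(\hat Y,\cdot)$ in place of $\Psi(\hat H,\cdot)$.
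\end{proof}

Unlike~\cite[Lemma~C.5]{source}, this bound involves no Lipschitz constants at the estimated frequencies.

\section{$p$-Lipschitz utilities and tightness}

In this section, we give two examples that are not needed for the proof. Both have $n=k=1$, $m=2$, and $\eta_1=(\frac12,\frac12)$, so the only predictions are $(1,0)$ and $(0,1)$.

\subsection{The endpoint condition}
\label{app:endpoints}

Let $\hat H=H$ and $\psi^2=0$. Let $\psi^1=-q$ for $0<p<1$, and $\psi^1=q$ for $p\in\{0,1\}$. If~\eqref{eq:lipschitz} were required only for $p,p'\in(0,1)$, we could take $L_t=L_p=0$ and $L_q=1$, giving $B=0$. Yet the plug-in rule selects $(0,1)$, with expected utility $0$, while $(1,0)$ has expected utility $1$. The endpoints therefore cannot be dropped.

For a continuous $\psi$, the inequality at the endpoints follows by taking limits. It also holds for recall, $\psi=t/p$, with $L_t(p)=L_p(p)=1/p$ and any value in $[0,1]$ assigned at $p=0$. Indeed, for $p'>0$ we have
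\[
\frac tp-\frac{t'}{p'}=\frac{t-t'}p+\frac{t'}{p'}\cdot\frac{p'-p}p,\qquad 0\le\frac{t'}{p'}\le1,
\]
and for $p'=0$ the right-hand side of~\eqref{eq:lipschitz} is at least $1$.

\subsection{Equality in the regret bound}
\label{app:tight}

Fix $0<\gamma<\frac12$ and let $\hat\eta_1=(\frac12+\gamma,\frac12+\gamma)$. Let $g$ interpolate linearly between
\[
g(0)=\tfrac12+\gamma,\qquad g(\tfrac12+\gamma)=0,\qquad g(1)=\tfrac12+\gamma.
\]
Then $g$ is Lipschitz, $0\le g\le1$, and $|g(p)-g(\frac12)|\le|p-\frac12|$. The last inequality is an equality on the first linear piece and at $p=1$, so it holds on the second piece by convexity. Thus
\[
\psi^1(t,q,p)=(2q-1)g(p),\qquad\psi^2=-\psi^1
\]
are $p$-Lipschitz with $L_t=0$, $L_q=2$, and $L_p(\frac12)=1$.

The two predictions have utilities $\pm(g(p_1)+g(p_2))$. Both vanish at $\hat H$, so $(0,1)$ is a plug-in prediction. Their expected utilities are $\pm(1+2\gamma)$, so its regret is $2+4\gamma$. On the other hand, $\|w\|_2=\sqrt2$, $B=1$, $\sigma=1/\sqrt2$, and $\delta=\sqrt2\,\gamma$. Both bounds in Theorem~\ref{thm:regret} therefore equal $2+4\gamma$.

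\end{document}
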